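# A Short Proof of the Shrinkage Bounds for Logistic Regression Fitted to Positive and Unlabelled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logistic regression fitted to positive and unlabelled data by the naive method, which counts every unlabelled example as negative. Teisseyre, Mielniczuk and Łazęcka showed that for centred normal predictors this method shrinks the true parameter by a factor $\eta$, and they bounded $\eta$ from both sides in terms of the label frequency $c$. Their proof uses a collinearity theorem for misspecified models and a separate concavity lemma. We give a self-contained proof which needs neither. The whole chain of bounds is the image of $0\le\eta\le c\le 1$ under one nondecreasing map which fixes $\eta$. The argument also proves that the risk minimizer exists and is collinear with the true parameter.

**Keywords:** Positive unlabelled learning · Logistic regression · Shrinkage · Fixed point

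## 1 Introduction

In positive and unlabelled (PU) learning the class $Y\in\{0,1\}$ of an example is hidden. One sees a feature vector $X$ and a label $S\in\{0,1\}$, which equals 1 for some of the positive examples and for none of the negative ones. A register of diagnoses is a typical case, since a person missing from it may be either healthy or undiagnosed (see [2] for a survey). The naive method ignores this ambiguity and fits a classifier with $S$ in place of $Y$ [3]. For logistic regression its bias is described by Theorem 1 of Teisseyre, Mielniczuk and Łazęcka [1]. When $X$ is centred normal, the naive method targets $\eta\beta$ instead of the true parameter $\beta$, and the theorem gives explicit lower and upper bounds on $\eta$.

We simplify the proof of this theorem in two ways. First, all its inequalities are obtained at once from the monotonicity of one function. This removes the convexity argument of [1], together with the lemma behind it, which is deferred there to a supplement. Secondly, we construct $\eta$ first and then check in one line that $\eta\beta$ minimizes the risk, so no result on misspecified models is needed.

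Related work falls into three groups. The first concerns collinearity of the true and fitted parameters under misspecification [4–6], which is the starting point of [1]. The second obtains collinearity for normal predictors from Stein's identity [7], an idea due to Brillinger [8]. In particular, Erdogdu, Bayati and Dicker [9, Proposition 3.1] describe the proportionality constant as a fixed point. The map used below is theirs up to rescaling, and our observation is that the bounds of [1] are its values at $0$, $c$ and $1$. The third group deals with PU data. Besides [1], it includes the work of Płatek and Mielniczuk [10], who derive the equation for $\eta$ in a model with an intercept and refer to [1] for shrinkage. We know of no earlier proof of the bounds other than the one in [1].

Section 2 lists the assumptions and Sect. 3 defines the risks. Section 4 contains the theorem, its proof and a comparison with the original argument, and Sect. 5 concludes. The two textbook facts that we use are proved in Sect. 6.

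## 2 Assumptions and Two Identities for PU Data

Let $X\in\mathbb R^p$ have distribution $N(0,\Sigma)$. As in [1], negative examples are never labelled, and positive ones are labelled with a probability $c\in(0,1]$ which does not depend on $X$. This is the Selected Completely At Random (SCAR) assumption, and it can be written as

$$P(S=1\mid X,Y)=cY. \tag{1}$$

The class follows the logistic model

$$P(Y=1\mid X)=\sigma(\beta^TX),\qquad \sigma(s)=\frac1{1+e^{-s}}. \tag{2}$$

Conditioning on $(X,Y)$ and then on $X$ gives

$$E[SX]=c\,E[YX]=c\,E[\sigma(\beta^TX)X]. \tag{3}$$

Normality is used only through Stein's identity

$$E[\sigma(b^TX)X]=E[\sigma'(b^TX)]\,\Sigma b,\qquad b\in\mathbb R^p, \tag{4}$$

which is one integration by parts (see Sect. 6).

## 3 Logistic Risk for PU Data

The naive method minimizes the logistic risk with response $S$,

$$\begin{aligned}R_1(b)&=-E\big[S\log\sigma(b^TX)+(1-S)\log(1-\sigma(b^TX))\big]\\&=E\big[\log(1+e^{b^TX})-S\,b^TX\big].\end{aligned}$$

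Replacing $S$ by $Y$ gives the oracle risk $R(b)$. Minimizers of $R_1$ and $R$ are denoted by $b_1^*$ and $b^*$, respectively.

To find $b_1^*$ it suffices to solve the normal equation

$$E[\sigma(b_0^TX)X]=E[SX]. \tag{5}$$

More precisely, if $b_0$ satisfies (5), then the minimizers of $R_1$ are exactly the vectors $b$ with $b^TX=b_0^TX$ almost surely (see Sect. 6).

## 4 Shrinkage Factor as a Fixed Point of a Monotone Map

The following is Theorem 1 of [1], with the existence and collinearity of $b_1^*$ included in the conclusion. The linear regression condition listed there holds for every normal vector, and we do not use it.

**Theorem 1.** *Let $X\sim N(0,\Sigma)$ and let (1) and (2) hold. Then $R_1$ has a minimizer $b_1^*=\eta\beta$, where*

$$4c\,E\sigma'(\beta^TX)\;\le\;\eta\;\le\;c\,\frac{E\sigma'(\beta^TX)}{E\sigma'(c\beta^TX)}\;\le\;c. \tag{6}$$

*Every minimizer $b$ satisfies $b^TX=\eta\beta^TX$ almost surely.*

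By the last statement, $b_1^*$ is unique when $\Sigma$ is nonsingular, and the factor $\eta$ is unique whenever $\beta^T\Sigma\beta>0$. If $\beta^T\Sigma\beta=0$, all multiples of $\beta$ have the same risk and (6) selects $\eta=c$.

*Proof.* For $t\in[0,1]$ put

$$h(t)=E\sigma'(t\beta^TX),\qquad T(t)=\frac{c\,h(1)}{h(t)}.$$

The function $\sigma'(s)=1/(2+2\cosh s)$ is positive, bounded, continuous and decreasing in $|s|$. Hence $T$ is continuous and nondecreasing. Since $T(0)>0$ and $T(1)=c\le1$, the intermediate value theorem gives $\eta\in[0,1]$ with $T(\eta)=\eta$, that is, $\eta h(\eta)=c\,h(1)$. By (4) and (3),

$$E[\sigma(\eta\beta^TX)X]=\eta h(\eta)\,\Sigma\beta=c\,h(1)\,\Sigma\beta=c\,E[\sigma(\beta^TX)X]=E[SX].$$

Thus $\eta\beta$ solves (5), which proves both statements about minimizers.

Finally, $\eta=T(\eta)\le T(1)=c$. Applying $T$ to $0\le\eta\le c\le1$ gives

$$T(0)\le\eta\le T(c)\le T(1).$$

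As $h(0)=1/4$, this is (6). ∎

Let us compare this with the proof in [1]. The function $h$, its monotonicity, Stein's identity and the intermediate value theorem all appear there. That proof additionally takes collinearity and the equation $\eta h(\eta)=c\,h(1)$ from [6]. For the middle inequality in (6) it needs the lemma that $t\,h(t)$ is concave, and it then locates the zero of a chord. However, concavity serves only to show that $t\,h(t)\ge t\,h(c)$ on $[0,c]$, which already follows from the monotonicity of $h$. The proof above therefore drops the lemma, the chord and the quoted results, and it brings in no new tool to replace them.

Further applications of $T$ sharpen the bounds to any accuracy. We write $T^k$ for the $k$-th iterate of $T$.

**Corollary 1.** *Under the assumptions of Theorem 1, if $\beta^T\Sigma\beta>0$, then $T^k(0)\uparrow\eta$ and $T^k(c)\downarrow\eta$ as $k\to\infty$.*

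*Proof.* Applying $T^k$ to $0\le T(0)\le\eta\le T(c)\le c$ shows that both sequences are monotone and bounded. By continuity their limits are fixed points of $T$. The proof of Theorem 1 shows that $t\beta$ minimizes $R_1$ for every fixed point $t$, so both limits equal $\eta$. ∎

We now comment on assumption (2). The theorem is announced for the logistic model in [1, Sect. 3], although [1, Sect. 4] opens with a general response $P(Y=1\mid X)=q(\beta^TX)$. For general $q$ the bounds (6) cannot hold as written. Indeed, let $\beta^T\Sigma\beta>0$ and $q(s)=\sigma(\delta s)$ with $0<\delta<4E\sigma'(\beta^TX)$. Theorem 1 applied to $\delta\beta$ shows that the factor relative to $\beta$ is at most $c\delta$, which violates the lower bound. The bounds do hold for every response if shrinkage is measured relative to the oracle minimizer.

**Corollary 2.** *Let $X\sim N(0,\Sigma)$ and let (1) hold, with an arbitrary conditional distribution of $Y$ given $X$. If $b^*$ minimizes $R$, then the conclusions of Theorem 1 hold with $b^*$ in place of $\beta$.*

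*Proof.* The integrand of $R(b)$ has gradient $(\sigma(b^TX)-Y)X$, whose norm is at most $\|X\|$. We may thus differentiate under the expectation, and $\nabla R(b^*)=0$ reads $E[YX]=E[\sigma(b^{*T}X)X]$. Hence (3) holds with $\beta=b^*$. The proof of Theorem 1 used (2) only through (3). ∎

## 5 Conclusions

For centred normal predictors, the shrinkage factor of the naive method is a fixed point of the nondecreasing map $T$, and the three bounds of [1] are $T(0)$, $T(c)$ and $T(1)$. This proves their theorem in a few lines from the normal equation and Stein's identity. The same argument gives nested bounds converging to $\eta$, and it covers a misspecified oracle model. Like the original theorem, these results concern the model without an intercept.

## 6 Proofs

To prove (4), write $\Sigma=AA^T$ and represent $X$ in distribution as $AG$, where $G\sim N(0,I_p)$. Put $a=A^Tb$, so that $b^TX=a^TG$. The standard normal density satisfies $\varphi'(u)=-u\varphi(u)$, and both $\sigma$ and $\sigma'$ are bounded. Integration by parts in the $j$-th coordinate therefore gives

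$$E[\sigma(a^TG)G_j]=a_j\,E\sigma'(a^TG),\qquad j=1,\dots,p.$$

Multiplying this vector identity by $A$ and using $Aa=\Sigma b$ yields (4).

To prove the statement following (5), let $\psi(s)=\log(1+e^s)$. Since $0\le\psi(s)\le\log2+|s|$, the risk $R_1$ is finite. If $b_0$ satisfies (5), then for every $b$

$$R_1(b)-R_1(b_0)=E\big[\psi(b^TX)-\psi(b_0^TX)-\sigma(b_0^TX)(b^TX-b_0^TX)\big].$$

As $\psi'=\sigma$ is strictly increasing, the expression in brackets is nonnegative and vanishes exactly when $b^TX=b_0^TX$. Hence $R_1(b)\ge R_1(b_0)$, with equality if and only if $b^TX=b_0^TX$ almost surely.
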